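\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\er}{\mathsf{e}}

\begin{document}

\title{A short proof of a nonasymptotic converse bound for binary erasure channels with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the converse bound of Devassy, Durisi, Lindqvist, Yang, and Dalai (2016) on the average blocklength of variable-length full-feedback (VLF) codes over a binary erasure channel (BEC). The proof covers every number~$M$ of equiprobable messages, every average error probability, and every erasure probability smaller than one. The original argument rests on the optimality of randomized sequential probability ratio tests. Ours considers two expectations involving the number of unerased symbols, and combines them through the inequality $2^j\geq 1+j$ for integer~$j$. One more use of this inequality yields the exact minimum average blocklength for $M\geq2$ and error probability at most $1-1/M$, which was determined by Yavas (2026). Both results are known; our contribution is the proof.
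\end{abstract}

\section{Introduction}

Noiseless feedback leaves the capacity of a discrete memoryless channel unchanged~\cite{shannon}. It can, however, shorten transmission considerably if the receiver is allowed to choose when to decode. Burnashev~\cite{burnashev} quantified this gain by finding the error exponent of variable-length full-feedback (VLF) codes. Polyanskiy \emph{et al.}~\cite{ppv11} studied these codes at a fixed error probability and showed that they avoid the square-root backoff from capacity that affects fixed-length codes.

More precise results are available for the binary erasure channel (BEC). The main theorem of Devassy \emph{et al.}~\cite[Thm.~5]{devassy} is a lower bound on the average blocklength of every VLF code for this channel. At zero error probability, the bound is attained by Huffman coding with retransmission of erased bits. Its proof turns the code into a sequential hypothesis test and then appeals to the optimality theory of such tests~\cite{waldwolfowitz,burkholder}. Recently, Yavas~\cite[Thm.~3]{yavas} strengthened the result by finding the minimum average blocklength at nonzero error probabilities as well.

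In this paper, we show that these converse bounds follow from an elementary calculation. Throughout, the messages are equiprobable and the erasure probability is smaller than one. We make two contributions:
\begin{itemize}
\item We prove~\cite[Thm.~5]{devassy} in full, without invoking any earlier theorem of information theory or sequential analysis. Let $N$ be the number of unerased symbols received before decoding. We compute the mean of~$N$, bound the mean of $2^{-N}$ on the event of correct decoding, and relate the two by the inequality $2^j\geq1+j$. The proof involves no hypothesis test, no martingale, no posterior distribution, and no induction over code trees. It does not use the optimality of Huffman codes.
\item We show that the same two expectations give the formula in~\cite[Thm.~3]{yavas}, which holds for $M\geq2$ messages and error probability at most $1-1/M$. The additional work consists in passing to the maximum \emph{a posteriori} (MAP) decoder and checking an affine inequality at the two ends of an interval.
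\end{itemize}
We also include the known achievability argument, so that both directions can be checked here. The achievability bounds for stop feedback in~\cite[Sec.~V]{devassy} are separate results, which we do not revisit.

\subsubsection*{Notation}
We write $Y_1^n$ for the string $(Y_1,\dots,Y_n)$, which is empty when $n=0$, and $|y|$ for the length of a string~$y$. Probability, expectation, and the indicator function are written $\Prob[\cdot]$, $\E[\cdot]$, and $\ind\{\cdot\}$. We set $0^0=1$. For $x>0$, we let
\begin{equation}\label{eq:L}
L(x)=k+2-\frac{2^{k+1}}{x},\qquad\text{where } k=\lfloor\log_2x\rfloor.
\end{equation}
This is the function defined in~\cite[Eq.~(2)]{devassy}.

\section{Definition}

The BEC has inputs $\{0,1\}$, outputs $\{0,\er,1\}$, and erasure probability $\delta\in[0,1)$. We adopt the code model of~\cite[Def.~1]{ppv11}, in the form used in~\cite{devassy}.

\begin{defn}\label{def:vlf}
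Let $\ell\geq0$, let $M$ be a positive integer, and let $\epsilon\in[0,1]$. The message~$W$ is uniform on $\{1,\dots,M\}$. An $(\ell,M,\epsilon)$--VLF code is specified by:
\begin{enumerate}
\item Common randomness~$U$, which is independent of~$W$ and takes at most two values.\footnote{Our converse proofs hold unchanged for any finite number of values. In particular, they cover the model in~\cite{ppv11,yavas}, where three values are allowed.}
\item Encoders $f_n$, $n\geq1$, which produce the inputs $X_n=f_n(U,W,Y_1^{n-1})$. Given $(U,W,Y_1^{n-1})$, the output $Y_n$ equals~$\er$ with probability~$\delta$ and equals~$X_n$ otherwise.
\item A stopping time $\tau\geq0$ of the filtration $\sigma\{U,Y_1^n\}$, $n\geq0$, such that $\E[\tau]\leq\ell$.
\item Decoders $g_n$, $n\geq0$, with values in $\{1,\dots,M\}$, such that $\widehat W=g_\tau(U,Y_1^\tau)$ satisfies $\Prob[\widehat W\neq W]\leq\epsilon$.
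\end{enumerate}
\end{defn}

We denote by $\ell^*(M,\epsilon)$ the smallest~$\ell$ for which an $(\ell,M,\epsilon)$--VLF code exists.

\section{Existing Results for BEC}\label{sec:existing}

The bounds in~\cite[Thm.~7]{ppv11} determine $\ell^*(M,0)$ when $M$ is a power of two. Devassy \emph{et al.}~\cite[Thms.~3 and~5]{devassy} removed this restriction by proving that
\begin{equation}\label{eq:existing}
\frac{(1-\epsilon)L(M(1-\epsilon))}{1-\delta}\leq\ell^*(M,\epsilon)\leq\frac{(1-\epsilon)L(M)}{1-\delta}.
\end{equation}
The upper bound comes from an explicit scheme. Their proof of the lower bound has four steps:
\begin{enumerate}
\item The code is converted into a sequential test between the BEC and an auxiliary channel whose output is independent of its input.
\item The log-likelihood ratio is shown to have independent and identically distributed (i.i.d.) increments under both hypotheses.
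\item The Wald--Wolfowitz theorem~\cite{waldwolfowitz}, as extended to randomized tests by Burkholder and Wijsman~\cite{burkholder}, is invoked to identify the form of an optimal test.
\item The error probabilities and the mean duration of this test are computed, and its threshold and randomization are fitted to $M$ and~$\epsilon$.
\end{enumerate}

Yavas~\cite[Thm.~3]{yavas} closed the gap in~\eqref{eq:existing}; the resulting formula is~\eqref{eq:exact} below. This gives a second route to the lower bound in~\eqref{eq:existing}: one first establishes the exact formula and then compares the two expressions. We have consulted the statement of that theorem but not its proof~\cite[Sec.~VIII]{yavas}. Hence, we offer no step-by-step comparison with that proof and cannot exclude that it shares ingredients with ours.

None of the results recalled in this section is assumed in what follows.

\section{Elementary Derivation of the Bounds for VLF Codes}

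We start with achievability. The scheme is the one in~\cite[Thm.~3]{devassy}, which combines a Huffman code~\cite{huffman} with two devices from~\cite{ppv11}: retransmitting erased bits, and stopping at time zero with some probability~$\theta$. As in~\cite{yavas}, we take into account that a guess made at time zero is correct with probability~$1/M$.

\begin{thm}\label{thm:ach}
\emph{(\cite[Thm.~3]{devassy},\cite[Thm.~3]{yavas})}
Consider a BEC with erasure probability $\delta\in[0,1)$. For every $M\geq1$ and $\theta\in[0,1]$, there is an $(\ell,M,\theta(1-1/M))$--VLF code with
\begin{equation}
\ell=\frac{(1-\theta)L(M)}{1-\delta}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

The choice $\theta=\epsilon$ gives the upper bound in~\eqref{eq:existing}. We now turn to the converse. The next lemma contains all that we need to know about the code and the channel.

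\begin{lem}\label{lem:two}
Consider an $(\ell,M,\epsilon)$--VLF code for a BEC with erasure probability $\delta\in[0,1)$, and let $N$ be the number of unerased symbols in~$Y_1^\tau$. Then
\begin{align}
\E[N]&=(1-\delta)\E[\tau],\label{eq:mean}\\
\E\bigl[2^{-N}\ind\{\widehat W=W\}\bigr]&\leq\frac1M.\label{eq:kraft}
\end{align}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

Both statements have classical origins. The first is an instance of Wald's identity~\cite{wald}. The second is a version of Kraft's inequality~\cite{kraft} that allows for erasures and decoding errors. We prove it by the change of measure that underlies the meta-converse~\cite[Sec.~III.E]{ppv10}, with the same auxiliary output distribution as in~\cite{devassy}.

To connect~\eqref{eq:mean} and~\eqref{eq:kraft}, we use that $2^j\geq1+j$ for every integer~$j$. For $j\geq0$ this follows from the binomial theorem, and for $j<0$ the right-hand side is not positive. With $j=k+1-n$, the inequality becomes
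\begin{equation}\label{eq:key}
n\geq k+2-2^{k+1-n}\qquad\text{for all integers } n \text{ and } k.
\end{equation}
Averaging~\eqref{eq:key}, with $n=N$, over the event of correct decoding gives the main theorem.

\begin{thm}\label{thm:conv}
\emph{(\cite[Thm.~5]{devassy})}
Let $M\geq1$ and $\epsilon\in[0,1]$. If an $(\ell,M,\epsilon)$--VLF code exists for a BEC with erasure probability $\delta\in[0,1)$, then
\begin{equation}\label{eq:conv}
\ell\geq\frac{(1-\epsilon)L(M(1-\epsilon))}{1-\delta}.
\end{equation}
For $\epsilon=1$, the right-hand side is understood as its limit, which is zero.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

The argument is modeled on the textbook derivation of the entropy bound for prefix codes from Kraft's inequality and $\ln x\leq x-1$~\cite[Sec.~3.3]{gallager}. Here,~\eqref{eq:key} takes the place of the logarithmic inequality. It holds with equality at both $n=k$ and $n=k+1$. For $k=\lfloor\log_2M\rfloor$, these are the codeword lengths used in Theorem~\ref{thm:ach}, which explains why nothing is lost at zero error probability. Indeed, Theorem~\ref{thm:ach} with $\theta=0$ and Theorem~\ref{thm:conv} with $\epsilon=0$ give the following.

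\begin{cor}
\emph{(\cite[Cor.~6]{devassy})}
For a BEC with erasure probability $\delta\in[0,1)$ and every $M\geq1$,
\begin{equation}
\ell^*(M,0)=\frac{L(M)}{1-\delta}.
\end{equation}
\end{cor}

The proof of Theorem~\ref{thm:conv} ignores the symbols spent on transmissions that end in an error. To account for them, it is enough to observe that a MAP decision is correct with conditional probability at least~$1/M$, whatever has been received. With this observation, Lemma~\ref{lem:two} and~\eqref{eq:key} give the exact answer.

\begin{thm}\label{thm:exact}
\emph{(\cite[Thm.~3]{yavas})}
For a BEC with erasure probability $\delta\in[0,1)$, every $M\geq2$, and every $\epsilon\in[0,1-1/M]$,
\begin{equation}\label{eq:exact}
\ell^*(M,\epsilon)=\left(1-\frac{M\epsilon}{M-1}\right)\frac{L(M)}{1-\delta}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

For $\epsilon\geq1-1/M$, Theorem~\ref{thm:ach} with $\theta=1$ shows that $\ell^*(M,\epsilon)=0$.

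\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Let $k=\lfloor\log_2M\rfloor$. Take the $2^k$ binary strings of length~$k$ and replace $M-2^k$ of them by their two one-bit extensions. This produces a prefix-free set of $M$ codewords with average length
\begin{equation}
k+\frac{2(M-2^k)}{M}=L(M).
\end{equation}
The encoder sends the codeword of~$W$, moving to the next bit only after an unerased output. The decoder stops as soon as the unerased outputs form a codeword, and it makes no error. Each bit takes $1/(1-\delta)$ channel uses on average, so the average blocklength is $L(M)/(1-\delta)$.

Now let~$U$ select this scheme with probability $1-\theta$. Otherwise, the decoder stops at time zero and outputs message~$1$. The average blocklength becomes $(1-\theta)L(M)/(1-\delta)$, and the error probability is $\theta(1-1/M)$.

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

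The event $\{\tau\geq n\}$ is determined by $(U,Y_1^{n-1})$. Given these variables, $Y_n$ is unerased with probability $1-\delta$. Hence,
\begin{equation}
\E[N]=\sum_{n\geq1}\Prob[\tau\geq n,\,Y_n\neq\er]=(1-\delta)\sum_{n\geq1}\Prob[\tau\geq n]=(1-\delta)\E[\tau].
\end{equation}

It suffices to prove~\eqref{eq:kraft} conditionally on each value~$u$ of~$U$. We fix~$u$ and omit the conditioning from the notation; the message is still uniform. Let $\mathcal S$ be the set of values that the string $Y_1^\tau$ takes with positive probability. Since $\tau$ is an almost surely finite stopping time, these strings are finite and none is a prefix of another.

For a string~$y$ with $b(y)$ unerased symbols, let
\begin{equation}
Q(y)=\delta^{|y|-b(y)}\left(\frac{1-\delta}{2}\right)^{b(y)}.
\end{equation}
This is the probability that an i.i.d.\ sequence begins with~$y$, when $\er$ has probability~$\delta$ and $0$ and~$1$ are equally likely. For distinct $y\in\mathcal S$ these events are disjoint, so $\sum_{y\in\mathcal S}Q(y)\leq1$. Given any message, the output of the BEC begins with~$y$ with probability either zero or $\delta^{|y|-b(y)}(1-\delta)^{b(y)}=2^{b(y)}Q(y)$. Therefore,
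\begin{equation}
\E\bigl[2^{-N}\ind\{\widehat W=W\}\bigr]
=\sum_{y\in\mathcal S}2^{-b(y)}\,\Prob\bigl[W=g_{|y|}(u,y),\,Y_1^{|y|}=y\bigr]
\leq\sum_{y\in\mathcal S}\frac{Q(y)}{M}\leq\frac1M.
\end{equation}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We may assume that $\epsilon<1$. Let $k=\lfloor\log_2(M(1-\epsilon))\rfloor$. If $k<0$, then~\eqref{eq:L} gives $L(M(1-\epsilon))<k+1\leq0$, and~\eqref{eq:conv} holds trivially. If $k\geq0$, then
\begin{align}
(1-\delta)\ell&\geq\E\bigl[N\,\ind\{\widehat W=W\}\bigr]\label{eq:s1}\\
&\geq\E\bigl[(k+2-2^{k+1-N})\,\ind\{\widehat W=W\}\bigr]\label{eq:s2}\\
&\geq(k+2)(1-\epsilon)-\frac{2^{k+1}}{M}\label{eq:s3}\\
&=(1-\epsilon)L(M(1-\epsilon)).
\end{align}
Here,~\eqref{eq:s1} follows from~\eqref{eq:mean} and $N\geq0$; \eqref{eq:s2} follows from~\eqref{eq:key}; and~\eqref{eq:s3} follows from~\eqref{eq:kraft} and $\Prob[\widehat W=W]\geq1-\epsilon$.

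\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Achievability is Theorem~\ref{thm:ach} with $\theta=M\epsilon/(M-1)$. For the converse, set
\begin{equation}
k=\lfloor\log_2M\rfloor,\qquad a=\frac{2^{k+1}}{M},\qquad\lambda=\frac{M\,L(M)}{M-1}.
\end{equation}
Then $a\leq2$, $L(M)=k+2-a$, and $\lambda>0$. We claim that, for every integer $n\geq0$ and every $z\in[1/M,1]$,
\begin{equation}\label{eq:affine}
n\geq k+2-2^{k+1-n}z-\lambda(1-z).
\end{equation}
The right-hand side is affine in~$z$, so only the endpoints need to be checked. At $z=1$, the claim is~\eqref{eq:key}. At $z=1/M$, the right-hand side equals $a(1-2^{-n})\leq2-2^{1-n}$, which is at most~$n$ by~\eqref{eq:key} with $0$ in place of~$k$.

Consider now an $(\ell,M,\epsilon)$--VLF code. We may assume that $\widehat W$ is a most probable message given $(U,Y_1^\tau)$, because this choice leaves the encoders and~$\tau$ unchanged and does not increase the error probability. Then
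\begin{equation}
Z=\Prob[\widehat W=W\mid U,Y_1^\tau]
\end{equation}
lies in $[1/M,1]$ and satisfies $\E[1-Z]\leq\epsilon$. Since $N$ is a function of~$Y_1^\tau$, inequality~\eqref{eq:kraft} reads $\E[2^{-N}Z]\leq1/M$. We set $n=N$ and $z=Z$ in~\eqref{eq:affine}, take expectations, and use~\eqref{eq:mean} to obtain
\begin{equation}
(1-\delta)\ell\geq\E[N]\geq k+2-a-\lambda\epsilon=\left(1-\frac{M\epsilon}{M-1}\right)L(M).
\end{equation}

\end{document}
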